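# A Short Proof of the Functional Central Limit Theorem for a Class of Interacting Markov Chain Monte Carlo Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the functional central limit theorem of Bercu, Del Moral and Doucet for interacting Markov chain Monte Carlo algorithms with conditionally independent sampling. As in their work, the test functions are bounded, the mappings linking the levels have a first order expansion with a quadratic remainder, and the convergence is that of finite dimensional distributions. The proof compares two characteristic functions over a single time step, and the limiting covariance comes from Pascal's rule. The only limit theorem it uses is Lévy's continuity theorem. The same argument gives the joint limit of the different levels. We also recover the sharp mean error bounds of these authors.

**Key words:** Functional central limit theorems, random fields, characteristic functions, self-interacting Markov chains, stochastic approximation, Feynman-Kac semigroups.

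**AMS Subject Classification:** Primary 60F05; Secondary 60J05, 62L20, 65C05.

## 1 Introduction

### 1.1 Nonlinear measure-valued equations and their fluctuation analysis

Consider probability measures $\pi^{(l)}$ on arbitrary measurable spaces $S^{(l)}$, $l\ge0$, linked by the equations

$$\pi^{(l)}=\Phi_l(\pi^{(l-1)}),\qquad l\ge1, \tag{1.1}$$

where $\Phi_l$ sends probability measures on $S^{(l-1)}$ to probability measures on $S^{(l)}$. Filtering distributions and annealed distributions are typical examples. The interacting Markov chain Monte Carlo (i-MCMC) methods of [3; 4] approximate these measures by running one process for each level $l$, fed by the occupation measure of the level below.

Bercu, Del Moral and Doucet [1] found the Gaussian fluctuations of these occupation measures when each level is sampled independently given the lower ones. Their proof has three parts: a martingale limit theorem for weighted random fields, a multilevel expansion in iterated time averages, and an asymptotic analysis of the resulting weights. It also imports almost sure convergence and moment bounds from [3; 4]. In [2], they extended this approach to uniformly mixing Markov transitions by means of resolvent operators. Fort, Moulines, Priouret and Vandekerkhove [7] allow unbounded test functions. Their general theorem assumes a central limit theorem for the contribution of the auxiliary process, and they verify this assumption for a sampler with two levels. Weight estimates and martingale arguments also underlie the recent work [8] on sequentially interacting diffusions.

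The purpose of this paper is to prove the central limit theorem of [1] without any of the three parts above, and without imported convergence results. We treat all the levels as one process and advance in time. One time step replaces a test function $f$ by $f+Df/n$, where $D$ lowers the level by one, and adds a bounded noise. By Pascal's rule, an explicit Gaussian characteristic function obeys almost the same recursion as the true one. Since $D$ is nilpotent, it is small in a suitable norm, and the errors can then be summed crudely. Our proof concerns the algorithm of [1], and not the more general transitions of [2; 7].

The tools come from stochastic approximation. Recursions for characteristic functions were used in that field by Fabian [5]. The Lyapunov equation for the covariance and the change of norm are standard there; see for instance [6]. What we add is their application to the whole system of levels, where the Lyapunov equation reduces to Pascal's rule. We do not invoke a central limit theorem for stochastic algorithms such as [9, Theorem 2.3], whose proof again passes through weighted martingale arrays.

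The paper is arranged as follows. Sections 1.2 and 1.3 define the algorithm and the notation. The results are stated in section 2 and illustrated in section 3. Sections 4 to 6 contain the complete proof of the central limit theorem. Section 7, which that proof does not use, deals with the sharp mean error bounds.

### 1.2 Description of the i-MCMC methodology

Fix probability measures $\nu_l$ on $S^{(l)}$, with $\nu_0=\pi^{(0)}$. The processes $X^{(l)}=(X^{(l)}_n)_{n\ge0}$ are built one level after another, and their occupation measures are

$$\eta_n^{(l)}=\frac1{n+1}\sum_{p=0}^n\delta_{X_p^{(l)}}.$$

Given the levels below $l$, the variables $X_n^{(l)}$, $n\geq 0$, are independent with respective laws $\mu_n^{(l)}$. Here $\mu_n^{(0)}=\pi^{(0)}$ for all $n$, and for $l\ge1$

$$\mu_0^{(l)}=\nu_l,\qquad \mu_n^{(l)}=\Phi_l\big(\eta_{n-1}^{(l-1)}\big)\quad(n\ge1).$$

The law of $(X_p^{(l)})_{l\le k,\,p\le n}$ is therefore $\prod_{l,p}\mu_p^{(l)}(dx_p^{(l)})$, where $\mu_p^{(l)}$ depends only on the points $x_q^{(l-1)}$ with $q<p$. By Fubini's theorem, the factors may be ordered by time instead of by level. Fixing $k$ and writing $\mathscr F_n=\sigma(X_p^{(l)}:l\le k,\ p<n)$, we obtain:

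$$\text{given }\mathscr F_n,\text{ the variables }X_n^{(0)},\dots,X_n^{(k)}\text{ are independent with laws }\mu_n^{(0)},\dots,\mu_n^{(k)}. \tag{1.2}$$

### 1.3 Notation and conventions

We write $\mathscr B(E)$ for the bounded measurable real functions on $E$, with the supremum norm $\|\cdot\|$, and $\mathscr B_1(E)$ for its unit ball. We put $\operatorname{osc}(h)=\sup h-\inf h$ and $\mu(h)=\int h\,d\mu$. Variance and covariance under $\mu$ are denoted by $\operatorname{Var}_\mu$ and $\operatorname{Cov}_\mu$.

A bounded integral operator $M$ acts on measures and random fields by $(\mu M)(h)=\mu(Mh)$. Its operator norm is $\|M\|$, and its Dobrushin coefficient is
$$\beta(M)=\sup\{\operatorname{osc}(Mh):\operatorname{osc}(h)\le1\}.$$

For a random variable $Y$ we set $\|Y\|_m=\mathbb E(|Y|^m)^{1/m}$. The symbol $c(k)$ is a finite constant, not always the same, which depends only on the model up to level $k$. Empty sums equal $0$ and empty products equal $1$.

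## 2 Fluctuation theorems

Throughout the paper we assume that, for each $l\ge1$, there is a bounded integral operator $D_l:\mathscr B(S^{(l)})\to\mathscr B(S^{(l-1)})$ such that, for every probability measure $\mu$ on $S^{(l-1)}$,

$$\Phi_l(\mu)-\pi^{(l)}=(\mu-\pi^{(l-1)})D_l+R_l(\mu), \tag{2.1}$$

where the signed measure $R_l(\mu)$ satisfies

$$|R_l(\mu)(h)|\le\int\big|(\mu-\pi^{(l-1)})^{\otimes2}(g)\big|\ \Xi_l(h,dg). \tag{2.2}$$

Here $\Xi_l(h,\cdot)$ is a positive measure on the set of countable sums $g=\sum_i a_i\,h_i^1\otimes h_i^2$ with $h_i^1,h_i^2\in\mathscr B(S^{(l-1)})$, and

$$|g|:=\sum_i|a_i|\,\|h_i^1\|\,\|h_i^2\|<\infty,\qquad \chi_l:=\sup_{h\in\mathscr B_1(S^{(l)})}\int|g|\ \Xi_l(h,dg)<\infty. \tag{2.3}$$

These are the hypotheses of [1], except that the expansion is required only at $\pi^{(l-1)}$. As in [1], the joint measurability of the kernels and integrands is understood. We set $D_{j,l}=D_jD_{j+1}\cdots D_l$ for $j\le l$, and $D_{l+1,l}=I$.

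Our main goal is the following statement, which is Theorem 2.1 of [1].

**Theorem 2.1.** *Assume (2.1)–(2.3) and let $k\ge0$. As $n\to\infty$, the finite dimensional distributions of the random field*
$$U_n^{(k)}=\sqrt n\,\big[\eta_n^{(k)}-\pi^{(k)}\big]$$
*on $\mathscr B(S^{(k)})$ converge to those of*

$$U^{(k)}=\sum_{l=0}^k\frac{\sqrt{(2l)!}}{l!}\ V^{(k-l)}D_{k-l+1,k}, \tag{2.4}$$

*where the $V^{(l)}$ are independent centered Gaussian fields with covariances $\operatorname{Cov}_{\pi^{(l)}}$.*

We also recover Theorem 2.2 of [1]. Its constants $a(m)$, $m\geq1$, are defined by
$$a(2r)^{2r}=\frac{(2r)!}{r!},\qquad a(2r+1)^{2r+1}=\frac{(2r+1)!}{r!\,\sqrt{r+1/2}}.$$

**Theorem 2.2.** *Assume (2.1)–(2.3). For all integers $k,n\ge0$ and $m\ge1$, and all $h\in\mathscr B(S^{(k)})$ with $\operatorname{osc}(h)\le1$,*

$$\sqrt{2(n+1)}\ \big\|[\eta_n^{(k)}-\pi^{(k)}](h)\big\|_m\le a(m)\sum_{l=0}^k\frac{\sqrt{(2l)!}}{l!}\,\beta(D_{k-l+1,k})+a(2m)^2\,c(k)\,\frac{(\log(n+1))^k}{\sqrt{n+1}}.$$

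Theorem 2.1 concerns one level at a time. Its proof gives the dependence between levels with no further work.

**Theorem 2.3.** *Assume (2.1)–(2.3). The fields $(U_n^{(k)})_{k\ge0}$ converge jointly, in the sense of finite dimensional distributions, to a centered Gaussian family. For $j\le k$, the covariance between the limits of $U_n^{(j)}(h)$ and $U_n^{(k)}(h')$ is*

$$\sum_{l=0}^j\binom{j+k-2l}{j-l}\operatorname{Cov}_{\pi^{(l)}}\big(D_{l+1,j}h,\ D_{l+1,k}h'\big). \tag{2.5}$$

## 3 Feynman-Kac semigroups

The main example in [1] is
$$\Phi_l(\mu)(h)=\mu(G_{l-1}L_lh)/\mu(G_{l-1}),$$
where $L_l$ is a Markov transition and $0<\inf G_{l-1}\le\sup G_{l-1}<\infty$. In this case (2.1) holds with

$$D_lh=\frac{G_{l-1}\,L_l\big(h-\pi^{(l)}(h)\big)}{\pi^{(l-1)}(G_{l-1})},\qquad R_l(\mu)(h)=-\frac{(\mu-\pi^{(l-1)})^{\otimes2}(G_{l-1}\otimes D_lh)}{\mu(G_{l-1})}.$$

For $\Xi_l(h,\cdot)$ we can take the mass $1/\inf G_{l-1}$ at the function $G_{l-1}\otimes D_lh$, so the three theorems apply.

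For instance, let $S^{(1)}=S^{(0)}$, $G_0=1$, $L_1=I$ and $\operatorname{Var}_{\pi^{(0)}}(h)=1$. By (2.5), the limits of $U_n^{(0)}(h)$ and $U_n^{(1)}(h)$ have variances $1$ and $3$, and covariance $1$. Using the same field $V^{(0)}$ in (2.4) for both levels would give the covariance $\sqrt2$. Thus (2.4) has to be read for each $k$ separately.

## 4 Estimates of the local errors

We denote the local sampling errors by $\delta_n^{(l)}=\delta_{X_n^{(l)}}-\mu_n^{(l)}$. For $n\ge1$, we put $R_n^{(0)}=0$ and $R_n^{(l)}=R_l(\eta_{n-1}^{(l-1)})$ for $l\geq1$, so that

$$\mu_n^{(l)}-\pi^{(l)}=\big(\eta_{n-1}^{(l-1)}-\pi^{(l-1)}\big)D_l+R_n^{(l)},\qquad l,n\ge1. \tag{4.1}$$

We need one preliminary estimate. Bounds of this kind go back to [3; 4], and in the present setting they have a direct proof.

**Lemma 4.1.** *For $l\ge0$, $n\ge1$ and $h\in\mathscr B(S^{(l)})$,*
$$\mathbb E\big|[\mu_n^{(l)}-\pi^{(l)}](h)\big|\le\frac{c(l)\,\|h\|}{\sqrt n},\qquad \mathbb E\big|R_n^{(l)}(h)\big|\le\frac{c(l)\,\|h\|}{n}.$$

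**Proof:** Both left-hand sides vanish for $l=0$, and we may assume $\|h\|\le1$. Set
$$e_n^{(l)}(m)=\sup_{h'\in\mathscr B_1(S^{(l)})}\big\|[\eta_{n-1}^{(l)}-\pi^{(l)}](h')\big\|_m .$$
Let $l\geq1$ and $\zeta=\eta_{n-1}^{(l-1)}-\pi^{(l-1)}$. For $h^1,h^2$ in the unit ball, $\|\zeta(h^1)\zeta(h^2)\|_m$ is at most $e_n^{(l-1)}(2m)^2$ by the Cauchy-Schwarz inequality. It is also at most $2e_n^{(l-1)}(m)$, because $|\zeta(h^1)|\le2$. We insert these two bounds in (2.2), using Minkowski's integral inequality and (2.3). Together with (4.1), they give

$$\|R_n^{(l)}(h)\|_m\le\chi_l\,e_n^{(l-1)}(2m)^2,\qquad \big\|[\mu_n^{(l)}-\pi^{(l)}](h)\big\|_m\le(\|D_l\|+2\chi_l)\,e_n^{(l-1)}(m). \tag{4.2}$$

It therefore suffices to show that $e_n^{(l)}(2)\le c(l)/\sqrt n$ for all $l\geq0$. From
$$n\big[\eta_{n-1}^{(l)}-\pi^{(l)}\big]=\sum_{p=0}^{n-1}\delta_p^{(l)}+\sum_{p=0}^{n-1}\big[\mu_p^{(l)}-\pi^{(l)}\big]$$
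and (4.2), we get

$$n\,e_n^{(l)}(m)\le\sup_{\|h'\|\le1}\Big\|\sum_{p=0}^{n-1}\delta_p^{(l)}(h')\Big\|_m+2+(\|D_l\|+2\chi_l)\sum_{p=1}^{n-1}e_p^{(l-1)}(m), \tag{4.3}$$

where only the first term is present when $l=0$. Given the lower levels, the variables $\delta_p^{(l)}(h')$ are independent and centered, with variances at most $1$. For $m=2$ the first term is thus at most $\sqrt n$. Since $\sum_{p=1}^{n}p^{-1/2}\le2\sqrt n$, induction on $l$ ends the proof. ∎

## 5 A one step recursion formula

Fix $k\ge0$, and let $\mathscr B$ be the vector space of families $f=(f_0,\dots,f_k)$ with $f_l\in\mathscr B(S^{(l)})$.

**Definition 5.1.** *For $f,g\in\mathscr B$ and $n\ge1$, we set*

$$Z_n(f)=n\sum_{l=0}^k\big[\eta_{n-1}^{(l)}-\pi^{(l)}\big](f_l),\qquad Df=(D_1f_1,\dots,D_kf_k,0),$$

$$C(f,g)=\sum_{l=0}^k\operatorname{Cov}_{\pi^{(l)}}(f_l,g_l),\qquad Q(f,g)=\sum_{r,s\ge0}\binom{r+s}{r}\,C(D^rf,D^sg).$$

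*We abbreviate $C(f,f)$ and $Q(f,f)$ to $C(f)$ and $Q(f)$.*

The sum defining $Q$ is finite, since $D^{k+1}=0$. The form $Q$ is symmetric. It is also nonnegative, because $\int_0^\infty t^{r+s}e^{-t}dt=(r+s)!$ gives $Q(f)=\int_0^\infty C(e^{tD}f)\,e^{-t}dt$. Comparing the coefficients of $C(D^rf,D^sg)$ on both sides, we see that Pascal's rule yields

$$Q(f,g)=C(f,g)+Q(Df,g)+Q(f,Dg). \tag{5.1}$$

Next, choose $\lambda\ge1$ such that $\lambda\ge8\|D_l\|$ for $1\le l\le k$, and equip $\mathscr B$ with the norm $N(f)=\sum_{l}\lambda^l\|f_l\|$. Then

$$N(Df)\le\tfrac18N(f),\qquad C(f)\le N(f)^2,\qquad Q(f)\le c(k)N(f)^2. \tag{5.2}$$

Finally, put $\delta_n(f)=\sum_l\delta_n^{(l)}(f_l)$ and $R_n(f)=\sum_lR_n^{(l)}(f_l)$. The increment $Z_{n+1}(f)-Z_n(f)$ equals $\delta_n(f)+\sum_l[\mu_n^{(l)}-\pi^{(l)}](f_l)$. Hence (4.1) gives, for $n\ge1$,

$$Z_{n+1}(f)=Z_n\big(f+\tfrac1nDf\big)+\delta_n(f)+R_n(f). \tag{5.3}$$

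We measure the distance between $Z_n(f)$ and its Gaussian approximation by

$$\Delta_n(f)=\Big|\mathbb E\big(e^{iZ_n(f)}\big)-e^{-nQ(f)/2}\Big|.$$

**Proposition 5.2.** *For all $f\in\mathscr B$ we have $\Delta_1(f)\le c(k)\big(N(f)+N(f)^3\big)$ and, for $n\ge1$,*

$$\Delta_{n+1}(f)\le\Delta_n\big(f+\tfrac1nDf\big)+c(k)\Big(\frac{N(f)}{n+1}+N(f)^3\Big).$$

**Proof:** Write $u=N(f)$ and $f'=f+Df/n$. Since $|Z_1(f)|\le2u$, we have $\Delta_1(f)\le2u+Q(f)/2$. The first assertion follows from (5.2) and $2u^2\le u+u^3$.

The variable $\delta_n(f)$ is bounded by $2u$. By (1.2), it is centered given $\mathscr F_n$, with conditional variance $v_n=\sum_l\operatorname{Var}_{\mu_n^{(l)}}(f_l)$. For any probability measures $\mu$ and $\pi$,
$$|\operatorname{Var}_\mu(h)-\operatorname{Var}_\pi(h)|\le|(\mu-\pi)(h^2)|+2\|h\|\,|(\mu-\pi)(h)|,$$
so Lemma 4.1 gives
$$\mathbb E|v_n-C(f)|\le c(k)\,u^2/\sqrt n,\qquad \mathbb E|R_n(f)|\le c(k)\,u/n.$$

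We now use the inequalities $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ for real $x$, and $0\le e^{-y}-1+y\le\min(y,y^2)\le y^{3/2}$ for $y\ge0$. With $x=\delta_n(f)$ and $y=C(f)/2$, they show that

$$\Big|\mathbb E\big(e^{i\delta_n(f)}\mid\mathscr F_n\big)-e^{-C(f)/2}\Big|\le\tfrac12|v_n-C(f)|+2u^3.$$

In (5.3), the term $Z_n(f')$ is $\mathscr F_n$-measurable, and deleting $R_n(f)$ changes the characteristic function by at most $\mathbb E|R_n(f)|$. Consequently,

$$\Big|\mathbb E\big(e^{iZ_{n+1}(f)}\big)-e^{-C(f)/2}\,\mathbb E\big(e^{iZ_n(f')}\big)\Big|\le c(k)\Big(\frac un+\frac{u^2}{\sqrt n}+u^3\Big). \tag{5.4}$$

On the Gaussian side, (5.1) reads $C(f)+2Q(f,Df)=Q(f)$, so that
$$C(f)+nQ(f')=(n+1)Q(f)+\tfrac1nQ(Df).$$
As $Q$ is nonnegative, it follows that

$$\Big|e^{-(n+1)Q(f)/2}-e^{-C(f)/2}\,e^{-nQ(f')/2}\Big|\le\frac{Q(Df)}{2n}\le c(k)\,\frac{u^2}{\sqrt n}. \tag{5.5}$$

We conclude from (5.4) and (5.5), using $e^{-C(f)/2}\le1$, $\ 2u^2/\sqrt n\le u/n+u^3$ and $1/n\le2/(n+1)$. ∎

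## 6 Proof of the central limit theorem

**Proof of Theorems 2.1 and 2.3:** Fix $f\in\mathscr B$ and $n\ge1$, and define backwards in time

$$f^{[n]}=f,\qquad f^{[p]}=\big(I+\tfrac1pD\big)f^{[p+1]}\quad(1\le p<n). \tag{6.1}$$

The inequality $1+x/8\le(1+x)^{1/4}$ holds at $x=0$ and $x=1$, hence on $[0,1]$ by concavity. By (5.2),

$$N(f^{[p]})\le N(f)\prod_{q=p}^{n-1}\Big(1+\frac1q\Big)^{1/4}=\Big(\frac np\Big)^{1/4}N(f).$$

Iterating Proposition 5.2 along the sequence $f^{[p]}/\sqrt n$, we find

$$\Delta_n\Big(\frac f{\sqrt n}\Big)\le c(k)\sum_{p=1}^n\Big(\frac{N(f)}{n^{1/4}p^{5/4}}+\frac{N(f)^3}{n^{3/4}p^{3/4}}\Big)\le c(k)\Big(\frac{N(f)}{n^{1/4}}+\frac{N(f)^3}{n^{1/2}}\Big).$$

Thus $\mathbb E(e^{iZ_n(f)/\sqrt n})\to e^{-Q(f)/2}$ for every $f\in\mathscr B$. Since $Z_n$ is linear, Lévy's continuity theorem shows that the finite dimensional distributions of $Z_n/\sqrt n$ converge to those of a centered Gaussian field on $\mathscr B$ with covariance $Q$.

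It remains to read off this covariance. For $j\le k$ and $h\in\mathscr B(S^{(j)})$, let $f$ have the component $h$ at level $j$ and zero elsewhere. Then
$$U_n^{(j)}(h)=\sqrt{\frac n{n+1}}\ \frac{Z_{n+1}(f)}{\sqrt{n+1}}.$$
Let $g$ be defined likewise from $h'\in\mathscr B(S^{(k)})$ at level $k$. For $r\le j$, the family $D^rf$ is concentrated at level $j-r$, where it equals $D_{j-r+1,j}h$, and it vanishes for $r>j$. Hence $C(D^rf,D^sg)=0$ unless $r=j-l$ and $s=k-l$ for some $0\le l\le j$. So $Q(f,g)$ is given by (2.5). As $k$ is arbitrary, this proves Theorem 2.3.

For $j=k$, replacing $l$ by $k-l$ in (2.5) gives

$$Q(f,g)=\sum_{l=0}^k\frac{(2l)!}{(l!)^2}\,\operatorname{Cov}_{\pi^{(k-l)}}\big(D_{k-l+1,k}h,\ D_{k-l+1,k}h'\big).$$

This is the covariance of the centered Gaussian field (2.4), and Theorem 2.1 is proved. ∎

## 7 Proof of the sharp $\mathbb L_m$-estimates

Theorem 2.2 also follows from (5.3). Unrolling that identity gives a variant of the multilevel expansion of [1], and only an upper bound on its weights is needed. As in [1], we combine it with a classical Khintchine type inequality.

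Put $\alpha(m)=a(m)/\sqrt2$, and let $\gamma_r=(2r)!/(2^rr!)$ be the moment of order $2r$ of a standard Gaussian variable. Then
$$\alpha(2r)^{2r}=\gamma_r,\qquad \alpha(2r+1)^{2r+1}=\sqrt{\gamma_r\gamma_{r+1}},$$
and in particular $\alpha(m)\ge1$.

**Lemma 7.1.** *For all real numbers $w_0,\dots,w_{n-1}$, all $h\in\mathscr B(S^{(l)})$ and all integers $m\ge1$,*
$$\Big\|\sum_{p=0}^{n-1}w_p\,\delta_p^{(l)}(h)\Big\|_m\le\alpha(m)\operatorname{osc}(h)\Big(\sum_{p=0}^{n-1}w_p^2\Big)^{1/2}.$$

We deduce the theorem first, and prove the lemma afterwards.

**Proof of Theorem 2.2:** We prove the bound at time $n-1$. For $n=1$, the left-hand side is at most $\sqrt2\operatorname{osc}(h)\le a(m)\beta(I)$, which is the term $l=0$ on the right. So let $n\ge2$. After subtracting a constant from $h$, we may assume $\|h\|\le1$.

By Lemma 7.1, the first term in (4.3) is at most $2\alpha(m)\sqrt n$. Induction on $l$ then gives $e_p^{(l)}(m)\le c(l)\alpha(m)/\sqrt p$ for all $p\geq1$. Setting $R_0^{(l)}=\nu_l-\pi^{(l)}$, we deduce from (4.2) that

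$$\|R_p^{(l)}(h')\|_m\le c(l)\,\alpha(2m)^2\,\frac{\|h'\|}{p+1},\qquad p\ge0,\ h'\in\mathscr B(S^{(l)}). \tag{7.1}$$

Take $f=(0,\dots,0,h)$ in (6.1), and write $h_l=D_{k-l+1,k}h$. Then $f^{[p]}=\sum_{l=0}^ks_l(p)D^lf$, where $s_0(p)=1$ and
$$s_l(p)=\sum_{p\le q_1<\dots<q_l<n}\frac1{q_1\cdots q_l}.$$
Since $Z_1=\delta_0+R_0$, iterating (5.3) yields

$$n\big[\eta_{n-1}^{(k)}-\pi^{(k)}\big](h)=\sum_{l=0}^k\sum_{p=1}^{n}s_l(p)\,\big[\delta_{p-1}^{(k-l)}+R_{p-1}^{(k-l)}\big](h_l). \tag{7.2}$$

The value of a convex function at the midpoint of a unit interval is at most its integral over that interval. Applying this first to $1/t$, and then to $(\log(n/t))^{2l}$ on $(0,n]$, we obtain

$$s_l(p)\le\frac1{l!}\Big(\sum_{q=p}^{n-1}\frac1q\Big)^l\le\frac1{l!}\Big(\log\frac n{p-1/2}\Big)^l$$

and

$$\sum_{p=1}^ns_l(p)^2\le\frac1{(l!)^2}\int_0^n\Big(\log\frac nt\Big)^{2l}dt=n\,\frac{(2l)!}{(l!)^2}.$$

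By Lemma 7.1, the sampling errors in (7.2) therefore have a total $\mathbb L_m$-norm of at most
$$\alpha(m)\sqrt n\ \sum_{l=0}^k\frac{\sqrt{(2l)!}}{l!}\,\beta(D_{k-l+1,k}).$$
The remainders with $l=k$ vanish, because $R_p^{(0)}=0$ for all $p\geq 0$. For $l<k$ we have $s_l(p)\le(\log 2n)^l\le(2\log n)^{k-1}$. By (7.1), the remainders have a total $\mathbb L_m$-norm of at most $c(k)\,\alpha(2m)^2(\log n)^k$. Multiplying these two bounds by $\sqrt{2/n}$ ends the proof. ∎

**Proof of Lemma 7.1:** Call the sum $W$. By homogeneity we may assume that $\operatorname{osc}(h)\le1$ and $\sum_pw_p^2=1$. We work conditionally on the levels below $l$. Let $(X'_p)$ be an independent copy of $(X_p^{(l)})$, and set $Y_p=h(X_p^{(l)})-h(X'_p)$.

The $Y_p$ are independent, symmetric and bounded by $1$. Their odd moments vanish, and their even moments are at most those of a standard Gaussian variable. Jensen's inequality and the multinomial formula give
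$$\mathbb E(W^{2r})\le\mathbb E\Big[\Big(\sum_pw_pY_p\Big)^{2r}\Big]\le\gamma_r.$$
For odd exponents, the Cauchy-Schwarz inequality gives $\mathbb E|W|^{2r+1}\le\sqrt{\gamma_r\gamma_{r+1}}$. These bounds are deterministic, so they also hold without the conditioning. ∎
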